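# The SC¹ property of the Fischer–Burmeister merit function in every symmetric norm, with order-sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the gradient of the Fischer–Burmeister merit function on every symmetric cone and in every symmetric norm. Up to absolute factors, its Lipschitz constant equals that of the projection onto the cone. We also bound its modulus of semismoothness at every point, without assuming a spectral gap. At complementary pairs this bound is attained, up to an absolute factor and the Lipschitz constant of the projection.

*Keywords:* Symmetric cone; Merit function; Schatten norm; Lipschitz continuity; Semismoothness

## 1. Introduction

The conditions $a\ge0$, $b\ge0$, $ab=0$ hold exactly when the Fischer–Burmeister (FB) function $\sqrt{a^2+b^2}-a-b$ vanishes. A complementarity problem can therefore be attacked by minimizing a sum of squares, and the same device works on all symmetric cones.

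Let $\mathbb V$ be a Euclidean Jordan algebra of rank $n$, with unit $e$, cone of squares $\mathcal K$ and the trace inner product. Let $r$ be the largest rank of a simple ideal. Thus $r\le2$ for products of second-order cones (SOC), and $r=n$ for the semidefinite cone. For $X=(x_1,x_2)\in\mathbb V^2$, put
$$|X|:=(x_1^2+x_2^2)^{1/2},\qquad \psi(X):=\tfrac12\big\||X|-x_1-x_2\big\|_2^2. \tag{1}$$
Gradient methods for this merit function depend on the Lipschitz constant of $\nabla\psi$. Semismooth Newton methods [11] depend on the remainder
$$R:=\nabla\psi(X+H)-\nabla\psi(X)-WH,\qquad W\in\partial(\nabla\psi)(X+H), \tag{2}$$
where $\partial$ is Clarke's generalized Jacobian.

Sim, Sun and Ralph [12] proved that $\nabla\psi$ is Lipschitz for the semidefinite cone. The main theorem of Chen, Sun and Sun [6] states that it is globally Lipschitz and semismooth for the SOC, so that $\psi$ is $SC^1$. Lipschitz continuity was extended to a one-parameter family in [5], and to all Euclidean Jordan algebras by Kong, Tunçel and Xiu [9]. As $\nabla\psi$ is semialgebraic, semismoothness then follows from [3].

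These results leave two questions open. The first is the size of the Lipschitz constant in non-Euclidean norms, where norm equivalence can cost a factor $\sqrt r$ for matrices of order $r$. The second is how (2) depends on $X$ and on the dimension, especially when eigenvalues of $|X|$ cluster near zero.

The purpose of this paper is to address both. Let $s(x)$ list the absolute values of the eigenvalues of $x$ in nonincreasing order. A *symmetric norm* is $\|x\|=\Phi(s(x))$, where $\Phi$ is a symmetric gauge function on $\mathbb R^n$. The Schatten norms $\|\cdot\|_p$ are examples. For pairs, let $\|X\|:=\|x_1\|+\|x_2\|$. Let $\kappa\ge1$ be the Lipschitz constant, in this norm, of the Euclidean projection $\Pi$ onto $\mathcal K$. Throughout, $C$ denotes an absolute constant that may change from line to line, and $\asymp$ denotes equality up to absolute factors.

Theorem 3.1 shows that
$$4\kappa\le\operatorname{Lip}(\nabla\psi)\le C\kappa. \tag{3}$$
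In the norm $\|\cdot\|_p$, $1\le p\le\infty$, this gives
$$\operatorname{Lip}(\nabla\psi)\asymp\kappa\asymp\min\Big\{\frac{p^2}{p-1},\,1+\log r\Big\}, \tag{4}$$
where the fraction is $+\infty$ at both endpoints.

Next, let $\Delta(X,\tau)$ be the supremum of $\|R\|$ over all $H$ with $\||H|\|_\infty\le\tau$ and all $W$ in (2). Put $\omega_\tau(\lambda):=\min\{\lambda,\tau^2/\lambda\}$ and $\omega_\tau(0):=0$. Theorem 3.3 shows that, for all $X$ and $\tau>0$,
$$\Delta(X,\tau)\le C\kappa\,\|\omega_\tau(|X|)\|. \tag{5}$$
At every complementary pair, it also gives $\Delta(X,\tau)\ge\frac12\|\omega_\tau(|X|)\|$. At such pairs the modulus is therefore determined up to absolute factors in the Euclidean norm on every symmetric cone, and in every symmetric norm on products of SOCs.

The closest work in operator theory concerns the absolute value map. Its link with triangular Schur multipliers, which we use, comes from Davies [7] and Kosaki [10]. The order of $\kappa$ in (4) is essentially known [4,7]. Those results do not directly give (3), because the Hessian of $\psi$ contains a product of two such multipliers, which leads to $\kappa^2$. Identity (12) below removes one factor. To our knowledge, (3) and (5) are new.

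## 2. Preliminaries

We use the spectral, Peirce and classification theorems from [8]. Write $L_xy:=x\circ y$ and $P_x:=2L_x^2-L_{x^2}$, and let $\preceq$ be the order of $\mathcal K$. The rank of an element is the number of its nonzero eigenvalues.

Operations on vectors in $\mathbb R^n$ are componentwise, and $\prec_w$ denotes weak majorization. Weak majorizations between nonnegative nonincreasing vectors may be added and multiplied [2]. For such a vector $\zeta$, we write
$$x\ll\zeta\quad\text{if}\quad s(x)\prec_w C\zeta.$$
This implies $\|x\|\le C\Phi(\zeta)$.

**Property 2.1** ([1,13]). *Let $x,y\in\mathbb V$.*

(a) *$P_x\mathcal K\subseteq\mathcal K$ and $s(x+y)\prec_w s(x)+s(y)$. If $0\preceq x\preceq y$, then $s(x)\le s(y)$.*

(b) *$s(x\circ y)\prec_w s(x)s(y)$ and $s(P_xy)\prec_w s(x)^2s(y)$. If $x,y\succeq0$, then $s(P_xy)^{1/2}\prec_w s(x)s(y)^{1/2}$.*

(c) *$s(P_xy^2)=s(P_yx^2)$. Hence $s(P_xy^2)\le\|x\|_\infty^2s(y)^2$.*

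Part (b) follows from Theorems 4.1, 3.5 and 3.4 of [13]. Part (c) is [13, Lemma 3.1] for $x,y\succeq0$. It holds in general because $P_x$ is $P_{|x|}$ followed by an automorphism.

We record some standard consequences.

**Lemma 2.1.**

(a) *If $z\succ0$, then $L_z^{-1}\mathcal K\subseteq\mathcal K$, and $\|L_z^{-1}y\|_\infty\le1$ whenever $y^2\preceq z^2$.*

(b) *If $S$ is linear, $S\mathcal K\subseteq\mathcal K$, $Se\preceq e$ and $S^*e\preceq e$, then $s(Sx)\prec_w s(x)$.*

(c) *If $x,y\succeq0$, then $s_{i+j-1}(x+y)\le s_i(x)+s_j(y)$. Consequently,*
$$s(x+y)^{1/2}\prec_w2s(x)^{1/2}+2s(y)^{1/2}. \tag{6}$$

**Proof.** (a) We have $L_z^{-1}=\int_0^\infty P_{\exp(-\xi z/2)}\,d\xi$. Apply $L_z^{-1}$ twice to $2z\circ(z\pm y)=(z\pm y)^2+z^2-y^2\succeq0$.

(b) Both $S$ and $S^*$ are contractions for $\|\cdot\|_\infty$. By duality, $S$ is a contraction for $\|\cdot\|_1$. Now use $\sum_{i\le k}s_i(x)=\min_y\{\|x-y\|_1+k\|y\|_\infty\}$.

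(c) Rank is subadditive on $\mathcal K$. Indeed, choose $w$ so that $P_w(x+y)$ is the support idempotent of $x+y$. Then $P_wx,P_wy\preceq e$, so by Property 2.1(c) their traces are at most the ranks of $x$ and $y$.

Next, $x+y\preceq(s_i(x)+s_j(y))e+x'+y'$, where $x',y'\succeq0$ have ranks at most $i-1$ and $j-1$. This proves the first assertion. Taking $i=j$ gives (6). □

For an idempotent $c$ with Peirce spaces $\mathbb V(c,\cdot)$, define
$$N_cx:=x-P_{e-c}x,\qquad |x|_c:=(P_cx^2)^{1/2}.$$
Then $s(|x|_c)\le s(x)$, and the Peirce multiplication rules give
$$N_cx=2c\circ x-P_c(c\circ x),\quad x\circ P_cy=N_cx\circ P_cy,\quad P_c(x\circ y)=P_c(x\circ N_cy). \tag{7}$$

**Lemma 2.2.** *We have $s(N_cx)\prec_w3s(|x|_c)$. Every element of $\mathbb V(c,\frac12)$ has rank at most $2\operatorname{tr}c$.*

**Proof.** Write $N_cx=x'+y$ with $x'\in\mathbb V(c,1)$ and $y\in\mathbb V(c,\frac12)$. Then $y^2=f+f'$ with $0\preceq f\in\mathbb V(c,1)$ and $0\preceq f'\in\mathbb V(c,0)$. For $k\ge1$,
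$$\operatorname{tr}f^k=\langle c\circ y,y^{2k-1}\rangle=\tfrac12\operatorname{tr}y^{2k}=\operatorname{tr}(f')^k.$$
Hence $s(y)$ lists each nonzero entry of $s(f)^{1/2}$ twice. Both claims follow, since $P_cx^2=(x')^2+f$. □

Split $\mathbb V=\mathbb V'\oplus\mathbb V''$, where $\mathbb V'$ collects the simple ideals of rank at most 3. These include all spin and exceptional factors. Estimates for maps that act ideal by ideal can be proved separately on the two summands.

For $x,y\in\mathbb V'$ with simple components $x^{(k)},y^{(k)}$,
$$\|x^{(k)}\|_2\le\|y^{(k)}\|_2\ \text{ for all }k\quad\Longrightarrow\quad s(x)\prec_w3s(y), \tag{8}$$
because $\|x^{(k)}\|_1\le3\|y^{(k)}\|_\infty$. In particular, $\kappa\le3$ in every symmetric norm when $r\le3$.

The algebra $\mathbb V''$ is the Hermitian part of an algebra $\mathcal A$ of block diagonal matrices with real, complex or quaternionic blocks. We extend $s$ and $\|\cdot\|$ to $\mathcal A$ by singular values. The usual singular value inequalities hold there, by the standard complex representation.

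Finally, we write down the derivatives of $\psi$. We have
$$\psi(X)=\tfrac12\big(\|x_1\|_2^2+\|x_2\|_2^2+\|x_1+x_2\|_2^2\big)-g(X),\qquad g(X):=\langle|X|,x_1+x_2\rangle.$$
The function $g$ is smooth on $\Omega:=\{Y:|Y|\succ0\}$, whose complement is a proper algebraic set. For $Y\in\Omega$, put
$$z:=|Y|,\qquad T_i:=L_z^{-1}L_{y_i},\qquad u:=L_z^{-1}(y_1+y_2). \tag{9}$$
Differentiate $z^2=y_1^2+y_2^2$ and $z\circ u=y_1+y_2$ in the direction $H$. This gives $\dot z=T_1h_1+T_2h_2$ and
$$\nabla_ig(Y)=z+y_i\circ u,\qquad (\nabla^2g(Y)H)_i=\dot z+h_i\circ u+T_i^*(h_1+h_2-u\circ\dot z). \tag{10}$$
Replacing $|Y|$ by $z=(y_1^2+y_2^2+\varepsilon^2e)^{1/2}$ defines a smooth function $g_\varepsilon$, for which the same formulas hold at every $Y$.

## 3. Main results

We first bound the operators that occur in (10).

**Lemma 3.1.** *Let $z\succ0$ and $y_1^2,y_2^2\preceq z^2$, and define $T_i$ and $u$ as in (9). Let $q$ be a spectral idempotent of $z$, possibly $e$. Then $T_i$, $T_i^*$ and $T_i^*L_uP_qT_j$ have norm at most $C\kappa$. In the Euclidean norm, $T_i$ has norm at most $\sqrt2$.*

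**Proof.** (i) The eigenvalues of $L_x$ on Peirce spaces give the operator inequalities $L_{y_i}^2\le L_{y_i^2}\le L_{z^2}\le2L_z^2$. Hence $T_iT_i^*\le2I$. Also $\|u\|_\infty\le2$ by Lemma 2.1(a). By (8), this settles $\mathbb V'$.

(ii) On $\mathbb V''$, assume $z=\operatorname{diag}(\mu_k)$. For $M\in\mathcal A$, define
$$\Theta(M)_{kl}:=\frac{\mu_k}{\mu_k+\mu_l}M_{kl},\qquad\Gamma(M)_{kl}:=\frac{\sqrt{\mu_k\mu_l}}{\mu_k+\mu_l}M_{kl}.$$
We claim that
$$\|\Gamma(M)\|\le\tfrac12\|M\|,\qquad\|\Theta(M)\|\le9\kappa\|M\|. \tag{11}$$
The first bound follows, in the complex representation, from the classical formula
$$\Gamma(M)=\int_{\mathbb R}z^{\mathrm i\xi}Mz^{-\mathrm i\xi}\,\frac{d\xi}{2\cosh\pi\xi}.$$

For the second, take a diagonal projection $c$, and set $x=(2c-I)z$ and $M_c=cM(I-c)$. Since $\Pi'(x)=\frac12(I+L_z^{-1}L_x)$,
$$\Theta(M_c)=c\,\Pi'(x)[M_c+M_c^*]\,(I-c).$$
Thus $\|\Theta(M_c)\|\le2\kappa\|M\|$. The average of $M_c$ over all $c$ is $\frac14(M-\operatorname{diag}M)$, and $\Theta$ halves the diagonal. This proves (11).

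(iii) The matrices $A_i:=z^{-1}y_i$ are contractions, and
$$T_ih=\Theta(A_ih)+\Theta(A_ih)^*,\qquad T_i^*h=A_i^*\Theta(h)+\Theta(h)^*A_i.$$
This bounds $T_i$ and $T_i^*$.

For the product, put $w=P_qT_jh$, so that $\|w\|\le C\kappa\|h\|$. It suffices to show $\|\Theta(u\circ w)\|\le C\kappa\|h\|$. Because $\Theta(M^*)=M^*-\Theta(M)^*$ for all $M$, we need only bound $\Theta(uw)$. The same relation gives
$$w=M^*+\Theta(D),\qquad M:=qA_jhq,\quad D:=M-M^*.$$
The term $\Theta(uM^*)$ is covered by (11). For the other term, note that $u=2\Theta(A)$ with $A=A_1+A_2$. Then
$$u\,\Theta(D)-\Theta\big(u\,\Theta(D)\big)=2\,\Gamma\big(\Gamma(A)\Gamma(D)\big), \tag{12}$$
since the $(k,m)$ entry of either side is
$$\sum_l\frac{2\mu_k\mu_l\mu_m}{(\mu_k+\mu_l)(\mu_l+\mu_m)(\mu_k+\mu_m)}A_{kl}D_{lm}.$$
By (11) and (12), $\|\Theta(u\Theta(D))\|\le C\kappa\|h\|$. □

The remainder estimate needs more notation. Given $X$, $H$ and $t>0$, define three nonincreasing vectors in $\mathbb R^n$, padded with zeros:

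- $\alpha$ lists the eigenvalues of $|X|$ that are at most $t$;
- $\varphi$ lists the reciprocals of the eigenvalues of $|X|$ that exceed $t$;
- $\eta:=s(|H|)$.

In the next two lemmas, assume that $X$ and $Y=X+H$ lie in $\Omega$ and that $|H|\preceq\frac t4e$. Put
$$a:=|X|,\quad z:=|Y|,\quad b:=z-a,$$
$$\beta:=\alpha+\eta,\quad\chi:=\varphi+\alpha/t^2,\quad\gamma:=\alpha+\varphi\eta^2.$$
Since $\alpha\le t$, $\varphi\le1/t$ and $\eta\le t/4$,
$$\chi\beta^2\le4\gamma. \tag{13}$$
Moreover, $h_i\ll\eta$ and
$$z^2\preceq2a^2+2|H|^2,\qquad a^2\preceq2z^2+2|H|^2. \tag{14}$$

Let $(w,\tau)$ be either $(a,t)$ or $(z,t/2)$. Its *dyadic idempotents* are the spectral idempotents $c_0,c_1,\dots$ of $w$ for the intervals $(0,\tau]$ and $(2^{k-1}\tau,2^k\tau]$, $k\ge1$. We denote $c_0$ by $d$ in the first case and by $q$ in the second.

These idempotents give a Peirce decomposition $\mathbb V=\bigoplus_{j\le k}\mathbb V_{jk}$ into $L_w$-invariant spaces. The projection $x\mapsto x_{jk}$ is $P_{c_k}$ if $j=k$, and $\frac12(P_{c_j+c_k}-P_{c_j-c_k})$ otherwise. Hence $s(x_{jk})\prec_w s(x)$.

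The next lemma shows that no factor $\kappa$ appears when $b$ is restricted to one or two dyadic scales.

**Lemma 3.2.** *For both choices of $(w,\tau)$, the following hold.*

(a) *$|a|_{c_0}\ll\beta$ and $|z|_{c_0}\ll\beta$.*

(b) *If $c$ is a dyadic idempotent, or a sum of two distinct ones, then $|b|_c\ll\beta$ and $N_cb\ll\beta$.*

**Proof.** (a) We have $s(|a|_d)=\alpha$. Applying $P_d$ to (14) and using (6) gives $|z|_d\ll\beta$.

Let $l=\operatorname{tr}(e-d)$. For $i\le l$, (14) gives $s_i(z)^2>t^2/2-t^2/16>t^2/4$. Hence $s_i(|z|_q)\le s_{l+i}(z)$, where entries beyond the $n$th are zero. The element $P_{e-d}a^2$ has rank $l$, so (14) and Lemma 2.1(c) give
$$s_{l+i}(z)^2\le s_i\big(2P_da^2+2|H|^2\big).$$
By (6), $|z|_q\ll\beta$. Applying $P_q$ to (14) now gives $|a|_q\ll\beta$.

(b) By Lemma 2.2, it suffices to bound $|b|_c$. Since $P_{c_j+c_k}b^2\preceq2P_{c_j}b^2+2P_{c_k}b^2$, we may take $c=c_k$ by (6). For $k=0$, use $b^2\preceq2z^2+2a^2$, part (a) and (6).

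For $k\ge1$, we prove $|b|_c\ll\eta$. The argument is symmetric in $X$ and $Y$, so take $w=a$. Integrate the Euclidean bound of Lemma 3.1 for the smoothed square root along $[X,Y]$, and let $\varepsilon\to0$. This gives $\|b\|_2\le2\||H|\|_2$ in each simple ideal, which settles $\mathbb V'$ by (8).

On $\mathbb V''$, regard pairs as block rows. Write $X=aU$ and $Y=zV$, where $UU^*=VV^*=I$. Then
$$zb+ba=z^2-a^2=zVH^*+HU^*a.$$
So $E:=(b-VH^*)c$ solves $zE+Ea=(HU^*-VH^*)ac$. The solution formula for Sylvester's equation [2, Section VII.2] gives
$$E=\int_0^\infty\exp(-\xi z)\,(HU^*-VH^*)\,ac\exp(-\xi a)\,d\xi.$$
The eigenvalues selected by $c$ differ by a factor at most 2, so $\int_0^\infty\|ac\exp(-\xi a)\|_\infty\,d\xi\le2$. Therefore $s(|b|_c)=s(bc)\prec_w5\eta$. □

**Lemma 3.3.** *For either choice of $(w,\tau)$, put $n_k=\operatorname{tr}c_k$. For $k\ge1$ and $0\le j\le k$, let $\epsilon_{jk}\in\mathbb R^n$ have its first $\min\{n_j,n_k\}$ entries equal to $2^{-k}/\tau$ and the others zero. Then*
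$$L_w^{-1}x\ll\epsilon_{jk}s(x)\quad(x\in\mathbb V_{jk}),\qquad\sum_{k\ge1}\sum_{j\le k}\epsilon_{jk}\prec_wC\chi.$$

**Proof.** Put $w'=w-2^{k-1}\tau c_k\succeq0$. On $\mathbb V_{jk}$ we have $L_w=L_{w'}+\theta I$ with $\theta\ge2^{k-2}\tau$. Hence
$$L_w^{-1}x=\int_0^\infty\exp(-\xi\theta)\,P_{\exp(-\xi w'/2)}x\,d\xi\ \ll\ 2^{-k}\tau^{-1}s(x).$$
This element lies in $\mathbb V_{jk}$, so its rank is at most $2\min\{n_j,n_k\}$ by Lemma 2.2. Truncating the majorant after $\min\{n_j,n_k\}$ entries therefore costs at most a factor 2. This proves the first claim.

Let $\varphi^w$ list, in nonincreasing order, the reciprocals of the eigenvalues of $w$ above $\tau$. Fix $i$, and let $l\ge1$ be the least index with $n_l\ge i$. If there is none, the $i$th entry of the double sum is zero. Otherwise that entry is at most
$$\tau^{-1}\sum_{k\ge l}(k-l+2)2^{-k}=6\cdot2^{-l}/\tau\le6\varphi^w_i,$$
because at least $i$ eigenvalues of $w$ lie in $(\tau,2^l\tau]$.

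It remains to show $\varphi^w\prec_w8\chi$. This is clear for $w=a$. For $w=z$, let $\mu=s_i(z)>t/2$ and $\lambda=s_i(a)$. By (14), $t/4<\lambda\le2\mu$. Thus $1/\mu\le2/\lambda$ if $\lambda>t$, and $1/\mu\le8\lambda/t^2$ if $\lambda\le t$. □

**Theorem 3.1.** *For every Euclidean Jordan algebra and every symmetric norm, $\psi$ is continuously differentiable and (3) holds. In the norm $\|\cdot\|_p$, $1\le p\le\infty$, (4) holds.*

**Proof.** (i) By (10) and Lemma 3.1, every $\nabla g_\varepsilon$ is $C\kappa$-Lipschitz. Also $\nabla g_\varepsilon(0)=(\varepsilon e,\varepsilon e)$, and $g_\varepsilon\to g$ pointwise. By the Arzelà–Ascoli theorem, $g$ is $C^1$ and $\nabla g$ is $C\kappa$-Lipschitz. This proves the upper bound in (3).

Since $\psi(x,0)=2\|\Pi(-x)\|_2^2$, we have
$$\nabla_1\psi(x,0)=-4\Pi(-x), \tag{15}$$
which proves the lower bound.

(ii) Write $\kappa_p$ for $\kappa$ in the norm $\|\cdot\|_p$. It is the maximum of the constants of the simple ideals. The derivatives of $\Pi$ are self-adjoint, so conjugate exponents give the same constant. By (8), we may therefore assume that $\mathbb V$ is simple, $r\ge4$ and $p\ge2$. We must show $\kappa_p\asymp\min\{p,p_0\}$, where $p_0=1+\log r$.

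By [4], for Hermitian $A,B$, a 1-Lipschitz function $f$ and $1<p<\infty$,
$$\|f(A)-f(B)\|_p\le C\frac{p^2}{p-1}\|A-B\|_p.$$
Hence $\kappa_p\le Cp$. For $p\ge p_0$, the $p$- and $p_0$-norms differ by a factor at most $r^{1/p_0}<3$, so $\kappa_p\le Cp_0$.

For the reverse inequality, take the Hilbert matrix $M_{jk}=1/(j-k)$ with zero diagonal. Hilbert's inequality gives $\|M\|_p\le\pi r^{1/p}$. In (11), take $\mu_k=\xi^k$ and let $\xi\to\infty$. The lower triangular part $M^-$ then satisfies $\|M^-\|_p\le9\pi\kappa_pr^{1/p}$.

Let $l=\min\{r,\lfloor2^p\rfloor\}$. Choose $\lfloor r/l\rfloor$ disjoint index intervals of length $l$. Their normalized indicator vectors $v$ are orthonormal, and each has $v^{\mathsf T}M^-v=\frac12+\dots+\frac1l$. Thus
$$\|M^-\|_p\ge\Big(\frac r{2l}\Big)^{1/p}\Big(\frac12+\dots+\frac1l\Big).$$
Since $(2l)^{1/p}\le3$, we obtain $C\kappa_p\ge\log l\asymp\min\{p,p_0\}$. □

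**Theorem 3.2.** *For every Euclidean Jordan algebra and every symmetric norm, let $X,H\in\mathbb V^2$ and $t>0$ satisfy $|H|\preceq\frac t4e$. Then every remainder (2) satisfies*
$$\|R\|\le C\kappa\,\Phi(\alpha+\varphi\eta^2). \tag{16}$$

**Proof.** A small increase of $t$ leaves $\alpha$ and $\varphi$ unchanged. We may thus assume that $t$ is not an eigenvalue of $|X|$ and that $|H|\prec\frac t4e$. The right side of (16) is then continuous near $(X,H)$.

Clarke's Jacobian is unchanged if a null set is excluded when limits of derivatives are formed [15]. By approximation and convexity, it therefore suffices to treat $X,Y\in\Omega$ and $W=\nabla^2\psi(Y)$, where $Y=X+H$.

Use (9) and the notation preceding Lemma 3.2. Put
$$v:=L_a^{-1}(x_1+x_2),\qquad\delta:=u-v,\qquad\rho:=T_1x_1+T_2x_2-a.$$
Homogeneity gives $\nabla^2g(Y)Y=\nabla g(Y)$, so $-R=\nabla^2g(Y)X-\nabla g(X)$. By (10),
$$-R_i=(L_{x_i}-T_i^*L_a)\delta+(I-T_i^*L_u)\rho. \tag{17}$$

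(i) *The term in $\delta$.* Use the dyadic idempotents of $(a,t)$. We have
$$a\circ\delta=h_1+h_2-b\circ u.$$
Let $c=c_j+c_k$ if $j<k$, and $c=c_k$ if $j=k$. By (7) and Lemma 3.2, $(b\circ u)_{jk}=(u\circ N_cb)_{jk}\ll\beta$. Lemma 3.3 then gives $\delta_{jk}\ll\epsilon_{jk}\beta$ for $k\ge1$. Consequently,
$$h_i\circ\delta_{jk}\ll\epsilon_{jk}\beta^2,\qquad b\circ\delta_{jk}=N_cb\circ\delta_{jk}\ll\epsilon_{jk}\beta^2.$$
Put $\delta'=\delta-P_d\delta$. Summing with Lemma 3.3 and (13) gives $h_i\circ\delta'\ll\gamma$ and $b\circ\delta'\ll\gamma$.

For the remaining block, $\|P_d\delta\|_\infty\le4$ by Lemma 2.1(a). Since $x_i^2\preceq a^2$, Lemma 2.2 gives $N_dx_i\ll\alpha$ and $N_da\ll\alpha$. By (7), $x_i\circ P_d\delta\ll\alpha$ and $a\circ P_d\delta\ll\alpha$.

Finally, $T_i^*L_z=L_{y_i}$ implies $L_{x_i}-T_i^*L_a=T_i^*L_b-L_{h_i}$. Therefore
$$(L_{x_i}-T_i^*L_a)\delta=x_i\circ P_d\delta-h_i\circ\delta'+T_i^*(b\circ\delta'-a\circ P_d\delta).$$
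By Lemma 3.1, this has norm at most $C\kappa\Phi(\gamma)$.

(ii) *The part $\rho-P_q\rho$.* Now use the dyadic idempotents of $(z,t/2)$. Expanding squares gives
$$2z\circ\rho=b^2-|H|^2.$$
With $c$ defined as in (i), Lemma 3.2 gives $(b^2)_{jk}=(|b|_c^2)_{jk}\ll\beta^2$. Thus $\rho_{jk}\ll\epsilon_{jk}\beta^2$ for $k\ge1$. Summation yields
$$\rho-P_q\rho\ll\gamma. \tag{18}$$

(iii) *The part $P_q\rho$.* Let $\bar d=e-d$ and $a^+=a^{-1}\circ\bar d$, so that $s(a^+)=\varphi$. By Property 2.1(c) and Lemma 3.2, $s(P_aq)^{1/2}=s(|a|_q)\prec_wC\beta$. Property 2.1(c) also gives
$$s(P_q\bar d)=s(P_{a^+}P_aq),\qquad s\big(P_q(a\circ\bar d)\big)=s\big(P_{(a^+)^{1/2}}P_aq\big).$$
By Property 2.1(b), $|\bar d|_q\ll\varphi\beta$ and $P_q(a\circ\bar d)\ll\varphi\beta^2$. Since $s(a\circ d)=\alpha$, Lemma 2.2 and (13) yield
$$m:=N_q\bar d\ll\varphi\beta,\qquad P_qa\ll\gamma. \tag{19}$$

Split $x_i=f_i+2y_i\circ m$. To estimate $f_i$, use the triple product
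$$\{x,y,w\}:=(L_{x\circ y}+L_xL_y-L_yL_x)w.$$
It is symmetric in $x$ and $w$, and $\{x,y,w\}\ll s(x)s(y)s(w)$. It vanishes if two adjacent arguments are an idempotent $c$ and an element of $\mathbb V(c,0)$. Hence
$$\begin{aligned}
2q\circ(y_i\circ m)&=\{q,y_i,m\}+\{q,m,y_i\}\\
&=\{q,N_qy_i,m\}+\{q,m,h_i\}+\{q,\bar d,x_i\}\\
&=\{q,N_qy_i,m\}+\{q,m,h_i\}+q\circ x_i-\{q,d,N_dx_i\}.
\end{aligned}$$
Here $N_qy_i\ll\beta$, by $y_i^2\preceq z^2$ and Lemmas 2.2 and 3.2. It follows that $q\circ f_i\ll\alpha+\varphi\beta^2$. By (7) and (13), and because $P_q$ commutes with $L_z$,
$$N_qf_i\ll\gamma,\qquad P_qT_if_i=P_qT_iN_qf_i. \tag{20}$$

For the other part of $x_i$, put $S_y:=L_z^{-1}P_qP_y$. The relation $2L_y^2=P_y+L_{y^2}$ gives
$$\sum_iP_qT_i(2y_i\circ m)=(S_{y_1}+S_{y_2}-S_z)m+2|z|_q\circ P_qm. \tag{21}$$
For $y\in\{y_1,y_2,z\}$, factor
$$S_y=P_{|z|_q^{1/2}}\,\big(L_z^{-1}P_{z^{1/2}}\big)\,\big(P_{z^{-1}}P_y\big).$$
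Both bracketed maps preserve $\mathcal K$. The first is self-adjoint and fixes $e$. For the second, $P_{z^{-1}}y^2\preceq e$, and hence $P_yz^{-2}\preceq e$ by Property 2.1(c). Lemma 2.1(b) thus applies to both, so $S_ym\ll s(|z|_q)s(m)$. By Lemma 3.2, (19) and (13), the expression (21) is $\ll\gamma$.

(iv) *Conclusion.* By (18)–(21),
$$\rho=\rho'+P_qT_1N_qf_1+P_qT_2N_qf_2,\qquad\rho',\,N_qf_1,\,N_qf_2\ll\gamma.$$
Lemma 3.1, including its bound on $T_i^*L_uP_qT_j$, gives $\|(I-T_i^*L_u)\rho\|\le C\kappa\Phi(\gamma)$. Together with (i) and (17), this proves (16). □

**Theorem 3.3.** *For every Euclidean Jordan algebra and every symmetric norm, the following hold.*

(a) *Inequality (5) holds for all $X\in\mathbb V^2$ and $\tau>0$.*

(b) *If $x_1,x_2\in\mathcal K$ and $\langle x_1,x_2\rangle=0$, then $\Delta(X,\tau)\ge\frac12\|\omega_\tau(|X|)\|$ for all $\tau>0$.*

(c) *The least $B$ such that $\Delta(X,\tau)\le B\|\omega_\tau(|X|)\|$ for all $X$ and $\tau>0$ satisfies $B\asymp\kappa$.*

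**Proof.** (a) Apply Theorem 3.2 with $t=4\tau$. We have $\lambda\le16\,\omega_\tau(\lambda)$ for $\lambda\le4\tau$, and $\tau^2/\lambda=\omega_\tau(\lambda)$ for $\lambda>4\tau$. Thus $\Phi(\alpha+\varphi\eta^2)\le17\|\omega_\tau(|X|)\|$.

(b) The elements $x_1,x_2$ share a Jordan frame, in which each coordinate pair is $(\lambda,0)$ or $(0,\lambda)$ with $\lambda\ge0$. Give $H$ the coordinates $(0,-\tau)$ or $(-\tau,0)$, respectively. Then $|H|=\tau e$ and $Y=X+H\in\Omega$.

As $X$ minimizes $\psi$, homogeneity gives $R=\nabla^2\psi(Y)X$. By (10), this can be computed coordinatewise. For scalars,
$$\partial_1\partial_2\psi(Y)=1-\frac{y_1^3+y_2^3}{(y_1^2+y_2^2)^{3/2}}.$$
So, in each coordinate, one component of $R$ equals
$$\lambda\Big(1-\frac{\lambda^3-\tau^3}{(\lambda^2+\tau^2)^{3/2}}\Big)\ge\frac{\lambda\tau^2}{\lambda^2+\tau^2}\ge\tfrac12\omega_\tau(\lambda).$$
The claim follows from the monotonicity and subadditivity of $\Phi$.

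(c) Parts (a) and (b) give $\frac12\le B\le C\kappa$. Fix $X,Y\in\Omega$ and take $\tau$ large. Using (6), we get
$$\|\nabla^2\psi(Y)X-\nabla\psi(X)\|\le B\big\||X|\big\|\le2B\|X\|.$$
Also $\|\nabla\psi(X)\|\le C\|X\|$, by (6), (10) and Lemma 2.1(a). Since $\Omega$ has full measure, $4\kappa\le\operatorname{Lip}(\nabla\psi)\le2B+C$. As $B\ge\frac12$, this gives $\kappa\le CB$. □

**Corollary 3.1.**

(a) *Let $X\ne0$, and let $\sigma$ be the least positive eigenvalue of $|X|$. In every symmetric norm and for all $H$,*
$$\|R\|\le C\kappa\,\sigma^{-1}\|H\|_\infty\|H\|.$$
*If $X=0$, then $R=0$.*

(b) *Let $1<p<\infty$ and $0<\nu<p$. Suppose that, for every $\lambda>0$, at most $Kn\lambda^\nu$ eigenvalues of $|X|$ lie in $(0,\lambda]$. Then, in the normalized norm $n^{-1/p}\|\cdot\|_p$,*
$$\Delta(X,\tau)\le C_{p,\nu}K^{1/p}\tau^{1+\nu/p},$$
*where $C_{p,\nu}$ depends only on $p$ and $\nu$. No larger exponent is valid uniformly in $n$.*

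**Proof.** (a) If $4\|H\|_\infty<\sigma$, choose $t$ between these numbers. Then $\alpha=0$ and $\varphi\le1/\sigma$ in (16), while $\Phi(\eta^2)\le2\|H\|_\infty\|H\|$. Otherwise, use $\|R\|\le2\operatorname{Lip}(\nabla\psi)\|H\|$. For $X=0$, use (5).

(b) Grouping the eigenvalues dyadically gives
$$n^{-1}\|\omega_\tau(|X|)\|_p^p\le K\tau^{p+\nu}\Big(1+\sum_{j\ge0}2^{-jp+(j+1)\nu}\Big).$$
Now apply (4) and (5). For sharpness, take $X=(x,0)$, where $x$ has eigenvalues $(i/n)^{1/\nu}$, so that $K=1$. For $\tau\le1$, the proportion of eigenvalues in $(\tau/2,\tau]$ tends to $(1-2^{-\nu})\tau^\nu$ as $n\to\infty$. Theorem 3.3(b) gives the matching lower bound. □

Part (b) is a noncommutative analogue of Ulbrich's fractional-order estimates for superposition operators [14].

**Remark 3.1.** Lemma 3.3 of [6] asserts that $\nabla\psi$ is continuously differentiable away from the origin. By (15), this fails at $(x,0)$ whenever $x\ne0$ lies on the boundary of the SOC. That lemma is not used here, and the conclusion of [6, Theorem 3.1] remains correct.

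Indeed, a Lipschitz semialgebraic map is directionally differentiable, so Theorem 3.1 and Corollary 3.1(a) imply the $SC^1$ property. On the SOC, the trace inner product is twice the standard one, and rescaling it together with $\psi$ leaves the gradient map unchanged. The theorem of [6] is therefore a special case, now with Lipschitz and remainder bounds that do not depend on the dimension or on the number of cones.
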